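\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,listings}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{A Randomized Singular Value Decomposition\\ across Tensor Formats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchical SVD truncates a tensor efficiently when input and output use the same dimension tree. When the trees differ, for instance when the modes of a tensor train are permuted, contractions between the two formats are \#P-hard. We show that the error bound of the hierarchical SVD can nevertheless be attained, up to a factor $1+\varepsilon$, by a randomized algorithm of polynomial cost. The target tree is arbitrary, and the input may be a sum of tensors on any fixed number of different trees. The bound has no additive term, and the cost depends neither on the singular values nor on cancellation between the summands. The norm of such a sum can also be computed up to a factor $1+\varepsilon$. For one input tree and a tensor train as target we obtain a deterministic algorithm. Costs are counted in exact arithmetic, and the degree of the polynomial grows exponentially with the number of trees.
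\end{abstract}

\section{Introduction}

The tensor train (TT) format \cite{Ose} and the hierarchical Tucker (HT) format \cite{HK} owe much of their success to a single algorithm. The hierarchical SVD (HSVD) \cite{Gra}, called TT-SVD in the case of trains, reduces the ranks of a tensor with a quasi-optimal error. Both formats depend on a tree that organizes the modes, and the ranks for two trees can differ exponentially. Changing the tree is therefore a basic task. It arises when orbitals are reordered in quantum chemistry, when one passes between the sequential and the interleaved ordering of a quantized function, and whenever results of separate computations are combined.

Huber, Schneider and Wolf \cite{HSW} introduced a randomized TT-SVD and showed that it is efficient for sparse input. As a further goal they name a fast version for input in the canonical, TT or HT format, or in a combination of these. Structured sketches have since achieved this when all parts of the input fit the tree of the output \cite{AlD,KVV,BV,CDF}. If they do not, there is an obstacle of a different kind. These methods contract the input with a network on the target tree, and such a contraction is \#P-hard in general, already for two trains of rank two.

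In this work we remove this obstacle. Let $x=x_1+\ldots+x_c$ be a tensor of order $d$, where each $x_j$ is given on its own tree and $c$ is fixed. Canonical and sparse terms can be absorbed into $x_1$. We prove the following. All costs are polynomial in the input size, the target rank, $1/\varepsilon$ and the inverse failure probability, and are counted in exact arithmetic.
\begin{itemize}
\item For every target tree and all target ranks, one can compute an approximation of $x$ that satisfies the HSVD error bound up to a factor $1+\varepsilon$ (Theorems \ref{th:error} and \ref{th:main}). For a train in any ordering, the error is at most $(1+\varepsilon)\sqrt{d-1}$ times the best possible one. More generally, every quasi-optimality guarantee for rounding within the target format carries over to such input, up to a factor $1+\varepsilon$.
\item The norm $\|x\|$ can be computed up to a factor $1+\varepsilon$ (Theorem \ref{th:gram}). This includes the distance between two networks on different trees, however close they are.
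\item Conversion from one tree to a train, and the distance between a tree network and a train, need no randomness (Theorem \ref{th:det}).
\end{itemize}
It matters that these bounds are relative. Tensor methods are often used at accuracies like $10^{-10}$, which Monte Carlo estimates with additive error cannot reach. Our algorithms with $\varepsilon=1$ reach any accuracy that the target ranks permit, up to the usual factor, at one and the same cost. If the number of trees is not fixed, we obtain polynomial cost only with an additive error term (Proposition \ref{pr:additive}).

After fixing notation, we recall the formats in Section \ref{sec:formats} and review what is known about changing the tree. Section \ref{sec:random} contains the randomized algorithms and their analysis. Section \ref{sec:det} uses the same analysis to obtain a deterministic TT-SVD for input on another tree. Section \ref{sec:end} lists open questions.

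\subsection{Matricizations, Slices and Cost Model}

Let $D=[d]=\{1,\ldots,d\}$ with $d\ge2$. We consider real tensors with mode sizes $n_\mu\le n$. For $t\subseteq D$ put $I_t=\prod_{\mu\in t}[n_\mu]$. The \emph{matricization} $M_t(x)$ has rows indexed by $I_t$ and columns indexed by $I_{D\setminus t}$. We identify $x$ with the column vector $M_D(x)$. The row of $M_t(x)$ with index $a$ is the \emph{slice} $x[a,\cdot]$. We regard it as a tensor of order $d$ whose modes in $t$ have size one.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\op$ for the spectral norm, $\sigma_j$ for the $j$-th largest singular value, and $\preceq$ for the order of symmetric matrices. Arithmetic on real numbers has unit cost. Factorizations of explicitly stored matrices are exact and have cubic cost, and we may draw from explicitly stored distributions. Throughout, $\varepsilon,\delta,\eta\in(0,1]$.

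\section{Tree Based Tensor Decompositions}\label{sec:formats}

A \emph{dimension tree} $T$ is a binary tree of subsets of $D$. Its root is $D$, its leaves are the singletons, and each inner node is the disjoint union of its two children. It has $2d-1$ nodes. We put $T'=T\setminus\{D\}$.

\begin{definition}[Frame]
A frame on $T$ is a family of matrices $W_t$, $t\in T'$, with orthonormal columns, whose sizes fit the recursion
\[
U_t=V_tW_t,\qquad
V_t=\begin{cases} I&\text{if $t$ is a leaf},\\
U_{t_1}\otimes U_{t_2}&\text{if $t$ has children $t_1,t_2$.}\end{cases}
\]
The rows of $V_t$ are indexed by $I_t$, and $k_t$ denotes its number of columns. A tensor $x$ is \emph{given on $T$ with rank $R$} if we have a frame in which every $W_t$ has at most $R$ columns, and a vector $g$ with $x=V_Dg$.
\end{definition}

For a tuple $\mathbf s=(s_t)_{t\in T'}$ of positive integers, $\HH(T,\mathbf s)$ is the set of tensors with $\operatorname{rank}M_t(x)\le s_t$ for all $t\in T'$. We write $s=\max_ts_t$. The TT format corresponds to the tree with inner nodes $[2],\ldots,[d]$, with $W_t=I$ and $s_t\ge n$ at the leaves $\{2\},\ldots,\{d\}$. Other orderings are obtained by renaming the modes. A sum of $R$ elementary tensors, and hence a tensor with $R$ nonzero entries, can be given on every tree with rank $R$.

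The following operations have polynomial cost, see \cite{Hac}.
\begin{enumerate}
\item[(F1)] Entries can be evaluated, and networks on the \emph{same} tree can be contracted. For $m$ tensors given on $T$ with rank $R$, direct sums and orthogonalization yield a common frame. In it all their linear combinations are given with rank $mR$.
\item[(F2)] If $x$ is given on $T$ with rank $R$, then so is every slice $x[a,\cdot]$, $a\in I_t$. Here $t$ need not be a node of $T$. One keeps a single row of $W_{\{\mu\}}$ for each $\mu\in t$ and orthogonalizes again.
\item[(F3)] For a unit vector $u=V_tg$, one can draw $a\in I_t$ with probability $u[a]^2$ \cite{FV}. The indices are drawn one at a time, and the required marginals are squared norms of slices.
\end{enumerate}

\subsection{The Hierarchical SVD}

A frame defines the orthogonal projector $P=V_DV_D^T$. We use the following version of the HSVD. Proceeding from the leaves to the root, it takes for $W_t$ the leading $\min(s_t,k_t)$ left singular vectors of $V_t^TM_t(x)$, and it returns $Px$. Its error is at most
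\begin{equation}\label{eq:tau}
\tau_{\mathbf s}(x):=\Big(\sum_{t\in T'}\tau_t^2\Big)^{1/2},
\qquad \tau_t^2:=\sum_{j>s_t}\sigma_j(M_t(x))^2 .
\end{equation}
By the Eckart--Young theorem,
\begin{equation}\label{eq:quasi}
\tau_{\mathbf s}(x)\le\sqrt{2d-2}\ \min_{y\in\HH(T,\mathbf s)}\|x-y\|,
\end{equation}
and for trains the factor is $\sqrt{d-1}$.

For an arbitrary frame we measure the loss at a node $t\in T'$ by
\[
A_t(x):=K_tV_t^TM_t(x),\qquad K_t:=I-W_tW_t^T .
\]
The first part of the next lemma is standard and implies the error bound \eqref{eq:tau}. The second pairs spectral norms of the discarded parts with low ranks of a test tensor, as is also done in \cite{CC}.

\begin{lemma}\label{le:frame}
Fix a frame on $T$ and a tensor $x$, and let $E=\|x-Px\|$.
\begin{enumerate}
\item[(i)] The norms $\|A_t(x)\|$ and $\|(I-V_tV_t^T)M_t(x)\|$ are at most $E$. Moreover $E^2\le\sum_{t\in T'}\|A_t(x)\|^2$, with equality for the frame of a train.
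\item[(ii)] Every $y\in\HH(T,\mathbf r)$ satisfies
\[
|\langle x-Px,y\rangle|\le\Big(\sum_{t\in T'}r_t\|A_t(x)\|_\op^2\Big)^{1/2}\|Px-y\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_t$ and $\hat P_t$ act as $U_tU_t^T$ and $V_tV_t^T$ on the modes in $t$, and as the identity on the others. Any two of these projectors have nested ranges or act on disjoint modes, so they commute. We have $P\preceq P_t\preceq\hat P_t$ and $\|A_t(x)\|=\|(\hat P_t-P_t)x\|$. This gives the first claim.

Order $T'$ so that children precede their parents, and put $Q_t=(I-P_t)\prod_{t'<t}P_{t'}$. These are mutually orthogonal projectors with sum $I-P$. The predecessors of $t$ are its descendants, whose projectors multiply to $\hat P_t$, and some nodes disjoint from $t$. Hence
\[
M_t(Q_tx)=V_tA_t(x)\Pi_t
\]
for an orthogonal projector $\Pi_t$ that does not depend on $x$. For a train $\Pi_t=I$. Since $E^2=\sum_t\|Q_tx\|^2$, part (i) follows.

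The matrix $M_t(Q_ty)$ has rank at most $r_t$, so its nuclear norm is at most $\sqrt{r_t}\|Q_ty\|$. Therefore
\[
|\langle x-Px,y\rangle|\le\sum_t|\langle Q_tx,Q_ty\rangle|
\le\sum_t\sqrt{r_t}\,\|A_t(x)\|_\op\|Q_ty\| .
\]
Now use the Cauchy--Schwarz inequality and $\sum_t\|Q_ty\|^2=\|y-Py\|^2\le\|y-Px\|^2$.
\end{proof}

\subsection{Changing the Tree}

If $x$ is given on $T$, the HSVD has polynomial cost by (F1). If $x$ is given on another tree, the product $V_t^TM_t(x)$ is a contraction between different formats. The difficulty of such contractions is well known, and for decision diagrams it goes back to \cite{FHS}. We include the short argument.

\begin{proposition}\label{pr:hard}
For two tensor trains with integer cores, mode sizes two, ranks at most two and different orderings, the exact computation of $\langle x,y\rangle$ or of $\|x-y\|^2$ is \#P-hard.
\end{proposition}

\begin{proof}
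Given a 3-CNF formula, use one binary mode for each occurrence of a variable. Let $x$ be the indicator that all occurrences of each variable agree. It has TT ranks at most two when the modes are grouped by variables. Let $y$ be the indicator that all clauses are satisfied. It has TT ranks at most two when the modes are grouped by clauses. Then $\langle x,y\rangle$ counts the satisfying assignments, while $\|x\|^2$ and $\|y\|^2$ are easy to compute.
\end{proof}

In practice the tree is changed by local moves, such as swaps of neighboring modes, combined with truncations \cite{Han,MFSS,Ord}. We know of no earlier result for these methods that guarantees both polynomial cost and a quasi-optimal error. The relative error algorithms of Mahankali, Woodruff and Zhang \cite{MWZ} apply to arbitrary tensors, but they read all nonzero entries, of which there may be $n^d$.

Exact problems are better understood. A train can be recovered at a cost polynomial in its exact ranks by learning a multiplicity automaton \cite{Bei}, and decision diagrams can be reordered at a cost polynomial in the input and output sizes \cite{SW}. However, an arbitrarily small perturbation can make the exact ranks exponential. Gurjar, Korwar, Saxena and Thierauf \cite{GKST} decide in polynomial time whether a sum of a fixed number of trains in different orderings is zero. Finally, the sampling method of Van den Nest \cite{VdN} estimates $\langle x,y\rangle$ with additive error $\varepsilon\|x\|\|y\|$ from $O(\varepsilon^{-2})$ samples. This does not resolve distances that are much smaller than the norms.

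\section{Randomized SVD across Tensor Formats}\label{sec:random}

By (F2), one contraction is cheap on every tree, namely fixing some indices. We therefore replace the product $V_t^TM_t(x)$ by a least squares fit on a few sampled rows. The error of such a fit is proportional to its residual and not to $\|x\|$. This is why all our bounds are relative.

\subsection{Sampled Projections for Matrices}

Let $V$ have $k$ orthonormal columns, and let $v_a^T$ be its row with index $a$. Draw $a_1,\ldots,a_m$ independently from the distribution $q(a)=\|v_a\|^2/k$. With the unit vectors $e_a$, put
\begin{equation}\label{eq:L}
F=\frac1m\sum_{j=1}^m\frac{v_{a_j}e_{a_j}^T}{q(a_j)},\qquad L=(FV)^+F .
\end{equation}
The matrix $L$ has at most $m$ nonzero columns. The following estimate is the usual analysis of leverage score sampling \cite{DMM}.

\begin{lemma}\label{le:sample}
Let $X$ be a fixed matrix with the same row indices as $V$, and let
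\[
m=m(k,\eta,\delta):=\big\lceil 8k\max\{\ln(2k/\delta),\,1/(\delta\eta^2)\}\big\rceil .
\]
With probability at least $1-\delta$,
\[
LV=I\qquad\text{and}\qquad\|LX-V^TX\|\le\eta\,\|(I-VV^T)X\| .
\]
\end{lemma}

\begin{proof}
The matrix $FV$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm $k/m$. For such a sum, the matrix Chernoff inequality \cite{Tro} states that $\lambda_{\min}\le\frac12$ has probability at most $ke^{-m/(8k)}$. This is at most $\delta/2$.

Put $Z=(I-VV^T)X$. The summands of $FZ$ are independent and have mean zero, so $\mathbb E\|FZ\|^2\le(k/m)\|Z\|^2$. By Markov's inequality, $\|FZ\|\le\frac\eta2\|Z\|$ with probability at least $1-\delta/2$. If this holds and $\lambda_{\min}>\frac12$, then $LV=I$ and $LX-V^TX=(FV)^{-1}FZ$, which gives the claim.
\end{proof}

If $V=V_t$ belongs to a frame, we draw from $q$ by choosing a column uniformly and applying (F3). Such samples have been used to accelerate alternating least squares \cite{BRMR}. A sketched least squares fit inside a TT sweep occurs in \cite{MWZ}.

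\subsection{Sampled HSVD}

Listing \ref{li:hsvd} states the algorithm. The matrices $B_t$ are not stored entrywise. Each of their rows is a linear combination of $m$ slices of $x$, and only an approximate Gram matrix of these rows is needed.

\begin{lstlisting}[caption=Sampled HSVD,label=li:hsvd,mathescape=true]
Input: $x$, $T$, $\mathbf s$, $\eta$, $\delta$.  Output: $z\in\HH(T,\mathbf s)$

For $t\in T$, from the leaves to the root:
  Draw $L_t$ for $V_t$ with $m(k_t,\eta,\delta/(4d))$ samples
  Set $B_t:=L_tM_t(x)$
  If $t\ne D$:
    Compute $G_t$ with $B_tB_t^T\preceq G_t\preceq(1+\eta)B_tB_t^T$
    Let $W_t$ be an orthonormal basis of a dominant
      eigenspace of $G_t$ of dimension $\min(s_t,k_t)$

Set $z:=V_DB_D$
\end{lstlisting}

\begin{theorem}[Error bound]\label{th:error}
Let $x$ be any tensor. Suppose that each computation of $G_t$ fails with probability at most $\delta/(4d)$. Then with probability at least $1-\delta$ the output of Listing \ref{li:hsvd} has the following properties.
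\begin{enumerate}
\item[(a)] If $\eta\le\varepsilon/(30\sqrt d)$, then $\|x-z\|\le(1+\varepsilon)\,\tau_{\mathbf s}(x)$.
\item[(b)] If $s_t\ge401\,d\,r_t/\varepsilon^2$ and $\eta\le\varepsilon/(30\sqrt{d\,r_t})$ for all $t\in T'$, then every $y\in\HH(T,\mathbf r)$ satisfies
\[
\frac{\|x-y\|}{1+\varepsilon}\le\sqrt{\|x-z\|^2+\|z-y\|^2}\le(1+\varepsilon)\|x-y\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ belong to the computed frame, and put $E=\|x-Px\|$. Each $V_t$ is determined before $L_t$ is drawn. By Lemmas \ref{le:sample} and \ref{le:frame}(i) and a union bound, with probability at least $1-\delta$ all $G_t$ are correct and
\begin{equation}\label{eq:pert}
\|B_t-V_t^TM_t(x)\|\le\eta E\qquad\text{for all }t\in T .
\end{equation}
The rest of the proof uses only these two facts. At the root, \eqref{eq:pert} says $\|z-Px\|\le\eta E$.

For $t\in T'$ we have $K_tB_tB_t^TK_t\preceq K_tG_tK_t$. The nonzero eigenvalues of the right side are among the numbers $\lambda_j(G_t)\le(1+\eta)\sigma_j(B_t)^2$ with $j>s_t$. So in both the Frobenius and the spectral norm, $K_tB_t$ is at most $1+\eta$ times the distance of $B_t$ from the matrices of rank at most $s_t$. Multiplication by $V_t^T$ does not increase singular values. Using \eqref{eq:pert} twice, we get
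\begin{equation}\label{eq:local}
\begin{aligned}
\|A_t(x)\|&\le(1+\eta)\,\tau_t+3\eta E,\\
\|A_t(x)\|_\op&\le(1+\eta)\,\sigma_{s_t+1}(M_t(x))+3\eta E .
\end{aligned}
\end{equation}

(a) Lemma \ref{le:frame}(i) and \eqref{eq:local} give
\[
E\le(1+\eta)\tau_{\mathbf s}(x)+3\eta\sqrt{2d}\,E\le(1+\eta)\tau_{\mathbf s}(x)+\tfrac\varepsilon7E .
\]
Hence $\|x-z\|\le(1+\eta)E\le(1+\eta)^2(1-\varepsilon/7)^{-1}\tau_{\mathbf s}(x)\le(1+\varepsilon)\tau_{\mathbf s}(x)$.

(b) Put $u=\|x-y\|$ and $v=(E^2+\|Px-y\|^2)^{1/2}$. Since $M_t(y)$ has rank at most $r_t$,
\[
(s_t+1-r_t)\,\sigma_{s_t+1}(M_t(x))^2\le u^2 .
\]
Thus \eqref{eq:local} yields $\sqrt{r_t}\|A_t(x)\|_\op\le\varepsilon(u+v)/(10\sqrt d)$. By Lemma \ref{le:frame}(ii),
\[
|u^2-v^2|=2|\langle x-Px,y\rangle|\le\tfrac27\varepsilon\,(u+v)\,v ,
\]
so $|u-v|\le\frac27\varepsilon v$. The square root in (b) differs from $v$ by at most $\sqrt2\,\|z-Px\|\le\varepsilon v/30$. These two estimates give the claim.
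\end{proof}

By part (a), a tensor in $\HH(T,\mathbf s)$ is reproduced exactly. Part (b) reduces the approximation of $x$ to rounding within the target format. Indeed, let $\mathcal Y\subseteq\HH(T,\mathbf r)$ and $\alpha\ge1$, and suppose that $y\in\HH(T,\mathbf r)$ satisfies $\|z-y\|\le\alpha\operatorname{dist}(z,\mathcal Y)$. Two applications of (b) give
\begin{equation}\label{eq:transfer}
\|x-y\|\le(1+\varepsilon)^2\alpha\operatorname{dist}(x,\mathcal Y).
\end{equation}
For example, the compression of \cite[Corollary C.9]{CC} uses TT rank $O(r/\varepsilon)$, independently of $d$, to come within a factor $1+\varepsilon$ of the best error at rank $r$. By \eqref{eq:transfer} this guarantee passes from $z$ to $x$, with the factor $(1+\varepsilon)^3$.

\begin{proposition}\label{pr:one}
If $x$ is given with rank $R$ on any dimension tree, then Listing \ref{li:hsvd} has cost polynomial in $d,n,R,s,1/\eta$ and $1/\delta$.
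\end{proposition}

\begin{proof}
We have $k_t\le\max(n,s^2)$, so the number of samples is polynomial. By (F2), all sampled slices are given on the tree of $x$. Their inner products, and thus $G_t=B_tB_t^T$, are computed exactly by (F1). The vector $B_D$ requires only entries of $x$.
\end{proof}

This proof needs only entries of $x$ and inner products of slices. It therefore also covers the reordering of fermionic modes, which multiplies the entries by $(-1)^{\phi(i)}$ for a quadratic form $\phi$ on $\{0,1\}^d$. In the product of two slices, the terms that are quadratic in the free indices cancel. What remains is a sign on each single mode.

\subsection{Sums over Different Trees}

Fix trees $T_1,\ldots,T_c$. A \emph{$c$-sum of rank $R$} is a tensor $x_1+\ldots+x_c$ in which $x_j$ is given on $T_j$ with rank $R$. Slices and linear combinations of $c$-sums are again $c$-sums. To run Listing \ref{li:hsvd} on such input we need their Gram matrices with relative accuracy. By Proposition \ref{pr:hard} we cannot expect to compute them exactly, and additive estimates are useless when the summands nearly cancel.

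\begin{theorem}[Norms and Gram matrices]\label{th:gram}
Let $G$ be the Gram matrix of $\ell$ given $c$-sums of rank $R$ on the same trees $T_1,\ldots,T_c$. A randomized algorithm of cost
\[
\big(dnR\ell/(\varepsilon\delta)\big)^{2^{O(c)}}
\]
returns a matrix $\tilde G$ that satisfies $G\preceq\tilde G\preceq(1+\varepsilon)G$ with probability at least $1-\delta$.
\end{theorem}

We first prove the theorem with a large factor in place of $1+\varepsilon$. The strategy is that of the zero test in \cite{GKST}, which checks whether the other summands obey the linear relations among the slices of the first. Here we choose the relations at random, so that the size of their violation measures the norm of the whole sum.

\begin{lemma}\label{le:crude}
In the setting of Theorem \ref{th:gram}, let $\kappa=(13d)^{c-1}$. At cost $(dnR\ell/\delta)^{2^{O(c)}}$ one can compute $\hat G$ such that $G\preceq\hat G\preceq\kappa G$ with probability at least $1-\delta$.
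\end{lemma}

\begin{proof}
We use induction on $c$. The case $c=1$ is (F1). For $c>1$, write the tensors as $x^i=x^i_1+\ldots+x^i_c$, $i\in[\ell]$. By (F1), compute a frame on $T_1$ of rank at most $\ell R$ with $Px_1^i=x_1^i$ for all $i$. For each $t\in T_1$ draw $L_t$ as in \eqref{eq:L}, with accuracy $\eta=(8d\ell)^{-1/2}$ and failure probability $\delta/(4d)$. Define
\begin{align*}
h(f)^2&=\|V_D^Tf\|^2+\sum_{t\in T_1'}\|K_tV_t^TM_t(f)\|^2,\\
\tilde h(f)^2&=\|L_Df\|^2+\sum_{t\in T_1'}\|K_tL_tM_t(f)\|^2 .
\end{align*}
Lemma \ref{le:frame}(i) gives $\|f\|\le h(f)\le\sqrt{2d}\,\|f\|$ for every tensor $f$.

Let $f_1,f_2,\ldots$ be an orthonormal basis of $\mathcal X=\operatorname{span}(x^1,\ldots,x^\ell)$. It enters only the analysis. Apply Lemma \ref{le:sample} to the block matrices $[M_t(f_1),M_t(f_2),\ldots]$, whose norm is at most $\sqrt\ell$. With probability at least $1-\delta/2$ we obtain, for all $t\in T_1$ and $f\in\mathcal X$,
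\[
L_tV_t=I,\qquad\|(L_t-V_t^T)M_t(f)\|\le\|f\|/\sqrt{8d}.
\]
Then $|\tilde h(f)-h(f)|\le\|f\|/2$, and so
\begin{equation}\label{eq:h}
\|f\|^2\le4\tilde h(f)^2\le(2\sqrt{2d}+1)^2\|f\|^2\le13d\,\|f\|^2\qquad(f\in\mathcal X).
\end{equation}

It remains to approximate the quadratic form $\alpha\mapsto\tilde h(\sum_i\alpha_ix^i)^2$. Its root term is computed from sampled entries. For $t\in T_1'$ we have $M_t(x_1^i)=V_tW_tY$ for some matrix $Y$. Hence
\[
K_tL_tM_t(x_1^i)=K_tW_tY=0,
\]
and the first summand drops out \emph{exactly}. Thus the $p$-th row of $K_tL_tM_t(x^i)$ is a linear combination of $m$ slices of $x_2^i+\ldots+x_c^i$, where $m$ is the number of samples. This row is a $(c-1)$-sum of rank $mR$. Let $G_{t,p}$ be the Gram matrix of these $\ell$ rows, one for each $i$. The term of node $t$ in the quadratic form is $\sum_p\alpha^TG_{t,p}\alpha$.

Approximate every $G_{t,p}$ within the factor $(13d)^{c-2}$ by induction, dividing the failure probability $\delta/2$ among the calls. Add the results and the root term, and multiply by four. By \eqref{eq:h} this gives $\hat G$.

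If $N\ge2$ bounds $d,n,R,\ell$ and $1/\delta$, then one level of the recursion costs $N^{O(1)}$ operations. It makes $N^{O(1)}$ calls whose parameters are bounded by $N^{O(1)}$. This gives the stated cost.
\end{proof}

Squared norms of slices are self-reducible, in the sense that each is the sum of the squared norms of its subslices. The factor $\kappa$ can therefore be removed by the random walk of Sinclair and Jerrum \cite{SJ}. We give the argument in the form needed here.

\begin{lemma}\label{le:walk}
For a $c$-sum $f$ of rank $R$ and $\gamma\in(0,1]$, one can estimate $\|f\|^2$ with relative error $\gamma$ and failure probability $\delta$ at cost $(dnR/(\gamma\delta))^{2^{O(c)}}$.
\end{lemma}

\begin{proof}
The indices $a\in I_{[\mu]}$, $0\le\mu\le d$, form a tree of prefixes with root $\emptyset$. Put $Z(a)=\|f[a,\cdot]\|^2$. Assume first that we have numbers $w(a)$ with $Z(a)\le w(a)\le\kappa Z(a)$, and with $w(a)=f[a]^2$ for prefixes of length $d$. If $w(\emptyset)=0$, return zero.

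Otherwise add a parent $o$ of $\emptyset$, and give the edge from each $a$ to its parent the weight $w(a)$. Start a walk at $\emptyset$ that chooses incident edges with probability proportional to their weights, and stop it at $o$. Let $Y$ be the number of its visits to prefixes of length $d$.

We use two standard facts on weighted graphs \cite{LP}. First, the expected number of visits to a vertex during an excursion from $o$ is its weighted degree divided by that of $o$. Hence
\[
\mathbb EY=\|f\|^2/w(\emptyset)\ge1/\kappa .
\]
Second, the commute time identity shows that the expected time from a vertex $a$ with $w(a)>0$ to its parent is
\[
1+\frac2{w(a)}\sum_{b\text{ strictly below }a}w(b)\le1+2d\kappa .
\]
The inequality holds because the values of $Z$ on each level below $a$ sum to $Z(a)$. So from every reachable vertex the expected time to $o$ is at most $H=(d+1)(1+2d\kappa)$.

Counting pairs of visits and using the Markov property, we get $\mathbb EY^2\le(1+2H)\,\mathbb EY\le(1+2H)\kappa\,(\mathbb EY)^2$. Average $w(\emptyset)Y$ over $J=\lceil3(1+2H)\kappa/(\delta\gamma^2)\rceil$ independent walks. By Chebyshev's inequality, the relative error exceeds $\gamma$ with probability at most $\delta/3$. We abort if the walks take more than $3JH/\delta$ steps in total, which has probability at most $\delta/3$.

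The algorithm computes $w(a)$ when it is first needed and then stores it. For length $d$ it evaluates an entry. Otherwise it applies Lemma \ref{le:crude} to $f[a,\cdot]$ with fresh randomness. At most $N=1+n\lceil3JH/\delta\rceil$ weights are requested, and we allow each the failure probability $\delta/(3N)$. For the analysis, imagine that all weights are drawn in advance and that each incorrect one is replaced by $Z(a)$. The estimates above apply to this ideal run. The real run agrees with it unless an incorrect weight is requested, which has probability at most $\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gram}]
Compute $\hat G$ by Lemma \ref{le:crude} with failure probability $\delta/2$. On success, $\hat G$ and $G$ have the same range. Choose a matrix $S$ whose columns are a basis of this range and for which $S^T\hat GS=I$. Then $G'=S^TGS$ satisfies $\kappa^{-1}I\preceq G'\preceq I$. It is the Gram matrix of the tensors $f_p=\sum_iS_{ip}x^i$, which are $c$-sums of rank $\ell R$.

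Estimate all $\|f_p\pm f_q\|^2$ by Lemma \ref{le:walk}, with $\gamma=\varepsilon/(3\kappa\ell)$ and total failure probability $\delta/2$. Polarization gives a symmetric matrix $G''$ whose entries differ from those of $G'$ by at most $\gamma$. Hence
\[
(1-\varepsilon/3)G'\preceq G''\preceq(1+\varepsilon/3)G' .
\]
Since $G=(S^+)^TG'S^+$, the matrix $\tilde G=(1-\varepsilon/3)^{-1}(S^+)^TG''S^+$ has the required property.
\end{proof}

We can now state the main result.

\begin{theorem}[Truncation across formats]\label{th:main}
Let $x$ be a $c$-sum of rank $R$, let $T$ be any dimension tree, and let $\mathbf s$ be target ranks. A randomized algorithm of cost $(dnRs/(\varepsilon\delta))^{2^{O(c)}}$ returns $z\in\HH(T,\mathbf s)$, given on $T$, such that with probability at least $1-\delta$
\[
\|x-z\|\le(1+\varepsilon)\,\tau_{\mathbf s}(x)\le(1+\varepsilon)\sqrt{2d-2}\min_{y\in\HH(T,\mathbf s)}\|x-y\| .
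\]
For a train, $\sqrt{2d-2}$ is replaced by $\sqrt{d-1}$. On the same event, the conclusion of Theorem \ref{th:error}(b) holds for all $\mathbf r$ with $401\,d\,r_t/\varepsilon^2\le s_t$ for every $t\in T'$.
\end{theorem}

\begin{proof}
Run Listing \ref{li:hsvd} with $\eta=\varepsilon/(30\sqrt{ds})$. The $k_t$ rows of $B_t$ are $c$-sums of rank $mR$, so Theorem \ref{th:gram} provides $G_t$. Now apply Theorem \ref{th:error} and \eqref{eq:quasi}.
\end{proof}

The residual $x-z$ is a $(c+1)$-sum. So Theorem \ref{th:gram} also determines the error actually achieved, up to a factor $1+\varepsilon$.

\subsection{Arbitrarily Many Trees}

If $c$ is not fixed, the cost in Theorem \ref{th:main} is not polynomial. An additive guarantee is still available, under a much weaker form of access. Its proof uses the estimator for partial overlaps from \cite{VdN}.

\begin{proposition}\label{pr:additive}
Suppose that we can evaluate entries of $x$, and that we can sample from and evaluate a distribution $p$ on $I_D$ with $x[i]^2\le\Phi\,p(i)$ for all $i$. With a number of accesses and operations polynomial in $d,n,s,1/\varepsilon$ and $1/\delta$, one can compute $z\in\HH(T,\mathbf s)$ such that
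\[
\|x-z\|^2\le\tau_{\mathbf s}(x)^2+\varepsilon\Phi
\]
with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Note that $\|x\|^2\le\Phi$. Proceed from the leaves to the root. At $t\in T'$, let $v_a$ and $q$ belong to $V_t$. Draw $(a,b)\in I_t\times I_{D\setminus t}$ from $p$, and independently $a'$ from $q$. The matrix
\[
Y=\frac{x[a,b]\,x[a',b]}{p(a,b)\,q(a')}\;v_av_{a'}^T
\]
has mean $G=V_t^TM_t(x)M_t(x)^TV_t$, and
\[
\mathbb E\|Y\|^2\le k_t\Phi\sum_{a,a',b}\|v_a\|^2x[a',b]^2\le k_t^2\Phi^2 .
\]
So a symmetrized average $\tilde G$ of polynomially many copies satisfies $\|\tilde G-G\|\le\varepsilon\Phi/(8d\sqrt s)$ with probability at least $1-\delta/(2d)$. Take its leading eigenvectors as $W_t$. Then $\|A_t(x)\|^2\le\tau_t^2+2\sqrt s\,\|\tilde G-G\|$, and Lemma \ref{le:frame}(i) gives $\|x-Px\|^2\le\tau_{\mathbf s}(x)^2+\varepsilon\Phi/2$. At the root put $z=V_DL_Dx$, with $\eta^2=\varepsilon/2$ and failure probability $\delta/(2d)$. Then $\|z-Px\|^2\le\varepsilon\Phi/2$, and $z-Px$ is orthogonal to $x-Px$.
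\end{proof}

For a sum of any number of nonzero tree networks $x_j$, mix the distributions $x_j[i]^2/\|x_j\|^2$ with weights proportional to $\|x_j\|$. By the Cauchy--Schwarz inequality, the hypothesis then holds with $\Phi=(\sum_j\|x_j\|)^2$.

\section{Relation to the Deterministic TT-SVD}\label{sec:det}

Lemma \ref{le:sample} can also be read as a statement about ranks. Let $x$ be given on $T_1$ with rank $R$. Let $t$ be any set of modes, and let $U$ be any matrix with $k$ orthonormal columns and rows indexed by $I_t$. The contraction $U^TM_t(x)$ may have very large ranks on $T_1$. By the lemma, however, it lies within $\eta\|(I-UU^T)M_t(x)\|$ of a combination of $m(k,\eta,\frac12)$ slices. Its numerical ranks are therefore small. We now show that one can use this fact without finding the slices.

\begin{theorem}[Deterministic conversion]\label{th:det}
Let $x$ be given with rank $R$ on any dimension tree $T_1$. Each of the following tasks has a deterministic algorithm of cost polynomial in $d,n,R,s$ and $1/\varepsilon$.
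\begin{enumerate}
\item[(i)] For any ordering of the modes and any TT ranks $\mathbf s$, compute a train $z$ of ranks at most $\mathbf s$ with $\|x-z\|\le(1+\varepsilon)\tau_{\mathbf s}(x)$.
\item[(ii)] For a given train $y$ of ranks at most $s$ in any ordering, compute $\|x-y\|$ with relative error $\varepsilon$.
\end{enumerate}
\end{theorem}

Let $\mathrm{HSVD}_\rho$ denote the HSVD on $T_1$ with all target ranks equal to $\rho$. We need that truncation to a generous rank moves a tensor only slightly away from any tensor of small rank. For sparse vectors, estimates of this kind are known from \cite{SL}.

\begin{lemma}\label{le:nonexp}
If $f$ has ranks at most $r$ on $T_1$ and $\rho=9d^3r$, then every tensor $w$ satisfies
\[
\|\mathrm{HSVD}_\rho(w)-f\|\le(1+1/d)\,\|w-f\| .
\]
\end{lemma}

\begin{proof}
Write $\mathrm{HSVD}_\rho(w)=Pw$, $u=\|w-f\|$ and $v=\|Pw-f\|$. We have $\|A_t(w)\|_\op\le\sigma_{\rho+1}(M_t(w))\le u/\sqrt{8d^3r}$. Lemma \ref{le:frame}(ii) gives $|\langle w-Pw,f\rangle|\le uv/(2d)$, and hence $u^2\ge v^2-uv/d$. If $v>u$, this implies $v^2\le(1+1/d)uv$.
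\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
Rename the modes so that the train has the natural ordering. Write $V_\mu,W_\mu,U_\mu$ for the matrices at its node $[\mu]$. Put $b_0=x$ and $b_\mu=U_\mu^TM_{[\mu]}(x)$ for $1\le\mu<d$. We regard $b_\mu$ as a tensor of order $d$ in which the modes $1,\ldots,\mu-1$ have size one and mode $\mu$ carries the column index of $U_\mu$. Then
\[
M_{[\mu]}(b_{\mu-1})=V_\mu^TM_{[\mu]}(x),\qquad b_\mu=C_\mu b_{\mu-1},
\]
where $C_\mu$ multiplies the matricization $M_{[\mu]}$ by $W_\mu^T$. The linear map $C_\mu$ has norm at most one.

Let $\eta=\varepsilon/(30\sqrt d)$, $\eta'=\eta/(5d)$, $r=R\,m(s,\eta',\frac12)$ and $\rho=9d^3r$. The algorithm starts with $\hat b_0=x$. For $\mu=1,\ldots,d-1$ it sets $B_\mu=M_{[\mu]}(\hat b_{\mu-1})$, chooses $W_\mu$, and computes
\[
\hat b_\mu=\mathrm{HSVD}_\rho(C_\mu\hat b_{\mu-1}).
\]
Finally $B_D=M_D(\hat b_{d-1})$. In task (i), $W_\mu$ consists of the leading left singular vectors of $B_\mu$, and the output is $z=V_DB_D$. In task (ii), $W_\mu$ is taken from the frame of $y$.

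Each $\hat b_{\mu-1}$ is given on $T_1$ with rank $\rho$, and $B_\mu$ consists of at most $sn$ of its slices. So $B_\mu B_\mu^T$ can be computed by (F1) and (F2). The tensor $C_\mu\hat b_{\mu-1}$ is a sum of these slices, each with a vector inserted in mode $\mu$. It is thus given on $T_1$ with rank $sn\rho$. The total cost is polynomial.

Let $P$ belong to the frame $(W_\mu)$, and put $E=\|x-Px\|$. Apply Lemma \ref{le:sample} to $U_\mu$ and $M_{[\mu]}(x)$ with $\delta=\frac12$. The residual there is at most $E$, so there exists a matrix $L$ for which $f_\mu=LM_{[\mu]}(x)$ satisfies $\|f_\mu-b_\mu\|\le\eta'E$. The tensor $f_\mu$ is a sum of at most $m(s,\eta',\frac12)$ slices of $x$, each with a vector inserted in mode $\mu$. So its ranks on $T_1$ are at most $r$. For $e_\mu=\|\hat b_\mu-b_\mu\|$, Lemma \ref{le:nonexp} gives
\[
e_\mu\le(1+1/d)(e_{\mu-1}+\eta'E)+\eta'E,\qquad e_0=0 .
\]
It follows that
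\begin{equation}\label{eq:emu}
e_\mu\le\tfrac52\,d\,\big((1+1/d)^d-1\big)\,\eta'E\le\eta E .
\end{equation}

In task (i), this is \eqref{eq:pert}, where we take $B_t=M_t(x)$ at the untruncated leaves. The proof of Theorem \ref{th:error}(a) now applies.

In task (ii), write $y=V_Dg$. The equality case of Lemma \ref{le:frame}(i) gives
\[
\|x-y\|^2=\sum_{\mu=1}^{d-1}\|K_{[\mu]}M_{[\mu]}(b_{\mu-1})\|^2+\|M_D(b_{d-1})-g\|^2 .
\]
With $\hat b$ in place of $b$, the right side is computable from the matrices $B_\mu B_\mu^T$ and $B_D$. By \eqref{eq:emu}, this replacement changes its square root by at most $\sqrt d\,\eta E$. Since $Py=y$, we have $E\le\|x-y\|$, and the claim follows.
\end{proof}

\section{Conclusions and Outlook}\label{sec:end}

Quasi-optimal truncation at polynomial cost does not require the input to be given on the target tree. For sums over a fixed number of trees, the HSVD error bound is attained up to a factor $1+\varepsilon$, and norms can be computed with the same relative accuracy. This holds although the corresponding exact contractions are \#P-hard. For reordering a single train, randomness is needed only in the proof.

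The main open question is whether relative error is possible at polynomial cost when the number of trees is part of the input. Our recursion enlarges the ranks at every level, as does the exact zero test of \cite{GKST}. It is also open whether Theorem \ref{th:det} extends to general target trees. Finally, we have not optimized the sample sizes or the working rank, analyzed rounding errors, or run numerical experiments. The deterministic algorithm uses only standard tensor arithmetic, so it is a natural first candidate for an implementation.

\begin{thebibliography}{99}

\bibitem{Ose} I. V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33 (2011).

\bibitem{HK} W. Hackbusch and S. K\"uhn. A new scheme for the tensor representation. \emph{J. Fourier Anal. Appl.} 15 (2009).

\bibitem{Gra} L. Grasedyck. Hierarchical singular value decomposition of tensors. \emph{SIAM J. Matrix Anal. Appl.} 31 (2010).

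\bibitem{HSW} B. Huber, R. Schneider and S. Wolf. A randomized tensor train singular value decomposition. In \emph{Compressed Sensing and its Applications}, Birkh\"auser, 2017.

\bibitem{AlD} H. Al Daas et al. Randomized algorithms for rounding in the tensor-train format. \emph{SIAM J. Sci. Comput.} 45 (2023).

\bibitem{KVV} D. Kressner, B. Vandereycken and R. Voorhaar. Streaming tensor train approximation. \emph{SIAM J. Sci. Comput.} 45 (2023).

\bibitem{BV} A. Bucci and G. Verzella. Randomized algorithms for streaming low-rank approximation in tree tensor network format. arXiv:2412.06111.

\bibitem{CDF} P. Cazeaux, M.-S. Dupuy and R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009.

\bibitem{Hac} W. Hackbusch. \emph{Tensor Spaces and Numerical Tensor Calculus}. Springer, 2012.

\bibitem{FV} A. J. Ferris and G. Vidal. Perfect sampling with unitary tensor networks. \emph{Phys. Rev. B} 85 (2012).

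\bibitem{CC} C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

\bibitem{FHS} S. Fortune, J. Hopcroft and E. M. Schmidt. The complexity of equivalence and containment for free single variable program schemes. \emph{ICALP}, 1978.

\bibitem{Han} S. Handschuh. Changing the topology of tensor networks. Preprint, 2012.

\bibitem{MFSS} L. Ma, M. Fishman, E. M. Stoudenmire and E. Solomonik. Approximate contraction of arbitrary tensor networks with a flexible and efficient density matrix algorithm. \emph{Quantum} 8 (2024).

\bibitem{Ord} Globally optimal mode ordering for tensor trains via subset dynamic programming. arXiv:2612.41468.

\bibitem{MWZ} A. V. Mahankali, D. P. Woodruff and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417.

\bibitem{Bei} A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. \emph{J. ACM} 47 (2000).

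\bibitem{SW} P. Savick\'y and I. Wegener. Efficient algorithms for the transformation between different types of binary decision diagrams. \emph{Acta Inform.} 34 (1997).

\bibitem{GKST} R. Gurjar, A. Korwar, N. Saxena and T. Thierauf. Deterministic identity testing for sum of read-once oblivious arithmetic branching programs. \emph{Comput. Complexity} 26 (2017).

\bibitem{VdN} M. Van den Nest. Simulating quantum computers with probabilistic methods. \emph{Quantum Inf. Comput.} 11 (2011).

\bibitem{DMM} P. Drineas, M. W. Mahoney and S. Muthukrishnan. Relative-error CUR matrix decompositions. \emph{SIAM J. Matrix Anal. Appl.} 30 (2008).

\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).

\bibitem{BRMR} V. Bharadwaj, B. T. Rakhshan, O. A. Malik and G. Rabusseau. Efficient leverage score sampling for tensor train decomposition. \emph{NeurIPS}, 2024.

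\bibitem{SJ} A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.} 82 (1989).

\bibitem{LP} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. Second edition, AMS, 2017.

\bibitem{SL} J. Shen and P. Li. A tight bound of hard thresholding. \emph{J. Mach. Learn. Res.} 18 (2018).

\end{thebibliography}
\end{document}
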